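\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newcommand\e{\epsilon}
\newcommand\K{\mathcal K}
\newcommand\R{\mathbb R}
\def\t{{\mathrm{\scriptscriptstyle T}}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\begin{document}

\title{\bf Optimal Error Bounds for Correlated Effects on Every Design}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the $l_2$ error of sparse linear regression with strongly correlated predictors. The bound of Yang and Yang for Smooth Adjustment for Correlated Effects (SACE) depends on the smallest restricted eigenvalue, so one nearly collinear pair inflates the cost of all $q$ coefficients. The sharper bound for best subset selection has the same defect. We add a sparsity constraint and a residual constraint to SACE, and prove a squared error bound of order $\sigma^2q\log p/(n\kappa_k)$ for every $k\leqslant q$. Here $\kappa_k$ is the harmonic mean of the $k$ smallest eigenvalues of the worst Gram submatrix of order $2kq$. The case $k=1$ is the best subset bound, larger $k$ can gain a factor of order $q$, and the order $2kq$ is sharp up to a constant. Moreover, for every fixed design and confidence level, the estimator is minimax up to an absolute constant among guarantees that hold for all sparse vectors at once under sub-Gaussian noise. An adaptive version has coordinatewise bounds in terms of variance inflation factors. The estimators are not computable in polynomial time by any method we know.
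\end{abstract}

\section{Introduction}
Data with many predictors usually contain some that are nearly collinear. We consider the linear model
\[y=X\beta+\e,\]
where $X=(X_1,\dots,X_p)$ is a fixed $n\times p$ matrix, $\beta$ is $q$-sparse (it has at most $q$ nonzero entries), and $\e$ is noise of level $\sigma$. The dimension $p$ may be much larger than $n$. We write $C=X^\t X/n$.

The usual estimators penalize the squared loss, as do the Lasso \citep{tib}, the Elastic Net \citep{zh} and the MCP \citep{mcp}. Building on the estimator of \citet{liu}, \citet{yy} proposed SACE, which minimizes
\begin{equation}\label{eq:sace}
F(b)=\frac12\norm{y-Xb}_2^2+\frac12\norm{b}_2^2+\lambda\norm{b}_1-d(\hat\beta^0)^\t b
\end{equation}
for an initial estimator $\hat\beta^0$ and $d\in[0,1]$. Their main error bound (their Theorem 2) assumes Gaussian noise, $\lambda=4\sigma\sqrt{n\log p}$, $\norm{\beta}_\infty\leqslant\lambda/4$, and the Restricted Eigenvalue (RE) condition
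\begin{equation}\label{eq:re}
v^\t Cv\geqslant\kappa\norm{v}_2^2\quad\text{whenever}\quad\norm{v_{\mathcal O^c}}_1\leqslant7\norm{v_{\mathcal O}}_1 .
\end{equation}
It states that the $l_2$ error is at most $K\sqrt{q\log p/n}$ with probability $1-1/p$. As for the Lasso \citep{brt}, the standard argument gives $K$ of order $\sigma/\kappa$.

Sharper bounds are known for other estimators. Slope replaces $\log p$ by $\log(ep/q)$ \citep{blt}, and sorted concave penalties gain further when most signals are strong \citep{fz}. If running time is ignored, the benchmark is best subset selection, with error of order
\begin{equation}\label{eq:bss}
\sigma\sqrt{\frac{q\log(ep/q)}{n\kappa_1}},\qquad\kappa_1=\min_{|T|\leqslant2q}\Lambda_{\min}(C_{TT})
\end{equation}
\citep{rwy}. Matching lower bounds hold for well-conditioned designs \citep{rwy,verz,cd}, but not for every design. \citet{jn11} adapt the estimator to the design and obtain coordinatewise bounds. They need a verifiable condition that is stronger than the null space property. \citet{kkmr} allow a few outlying eigenvalues, and \citet{cms} allow any design when the support is random. Both papers treat prediction.

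A simple case shows what \eqref{eq:bss} misses. Suppose that two predictors have correlation $1-1/q$ and all other pairs are orthogonal. Only one direction is hard to estimate, yet \eqref{eq:bss} charges the factor $1/\kappa_1=q$ to all $q$ coefficients. One might hope to use the largest trace of $C_{TT}^{-1}$ over $|T|\leqslant2q$ in place of $q/\kappa_1$. This is impossible for any estimator (Section~\ref{sec:ex}), because many undetectable effects can add up in the hard direction.

We find the correct replacement by asking how large a \emph{random} sparse vector $V$ can be while $XV$ still looks like noise. By duality, the answer yields a convex set $\K$ of acceptable residuals. Our estimator, Residual-constrained SACE (RSACE), is
\begin{equation}\label{eq:rsace}
\hat\beta:=\arg\min_b\big\{F(b):\ \norm{b}_0\leqslant q,\ \ y-Xb\in\sigma\K\big\}.
\end{equation}
With probability $1-1/p$ it satisfies, for an absolute constant $c$,
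\begin{equation}\label{eq:main}
\norm{\hat\beta-\beta}_2\leqslant c\,\sigma\sqrt{\frac{q\log p}{n\max_{k\leqslant q}\kappa_k}},
\end{equation}
where $\kappa_k$ is the harmonic mean of the $k$ smallest eigenvalues of the worst Gram submatrix of order $2kq$. No RE condition and no bound on $\norm\beta_\infty$ are needed. We also show that RSACE is optimal for each design separately, in the sense of Theorem~\ref{thm:opt}. To our knowledge both results are new.

Several ideas come from earlier work. Describing minimax risk by a modulus of continuity is due to \citet{don} for convex parameter sets, and \citet{cl} treat linear functionals over unions of convex sets. Our quantity is a randomized modulus. Optimizing a residual constraint for the design, and requiring one noise event to serve all signals, follow \citet{jn11,jn20}. The set $\K$ is defined by the method of mixtures \citep{rob}. The duality between such mixtures and moment constraints is known from the theory of e-variables \citep{lrr}.

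Section 2 defines the estimators and states the results. Section 3 gives examples showing that the gain is real and that \eqref{eq:main} is sharp. Section 4 discusses limitations. All proofs are in the supplementary material at the end.

\section{Methodology and Main Results}
We assume $p\geqslant4$, $1\leqslant q\leqslant p/2$ and $0<\delta\leqslant1/4$. For comparison with earlier bounds we take $X_j^\t X_j=n$. The noise is $\sigma$-sub-Gaussian with $\sigma$ known:
\[E\exp(u^\t\e)\leqslant\exp(\sigma^2\norm u_2^2/2)\quad\text{for all }u\in\R^n.\]
This includes $N(0,\sigma^2I)$ and allows dependent coordinates. We measure error by $\norm{L(\hat\beta-\beta)}_2$, where $L\neq0$ is a matrix with $p$ columns. Thus $L=I$ gives the $l_2$ error, and $L=e_j^\t$ gives the error in coordinate $j$. The symbols $c,c_0,c_1,\dots$ denote positive absolute constants.

\subsection{RSACE}
Call a random vector $V\in\R^p$ \emph{$(s,\delta)$-hidden} if it is almost surely $s$-sparse and
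\begin{equation}\label{eq:hidden}
E\cosh(u^\t XV)\leqslant\delta^{-1}\exp(\norm u_2^2/2)\quad\text{for all }u\in\R^n .
\end{equation}
Define the randomized modulus
\[\Gamma_s(\delta,L)=\sup\big\{\rho:\ \text{some $(s,\delta)$-hidden $V$ has }\norm{LV}_2\geqslant\rho\text{ a.s.}\big\}\in(0,\infty].\]
The next result turns it into a constraint on the residual.

\begin{prop}\label{prop:dual}
Let $\Gamma_s(\delta,L)<\rho<\infty$. There are vectors $u_1,\dots,u_N\in\R^n$ and weights $w_i\geqslant0$ with sum one such that the closed symmetric convex set
\[\K=\Big\{z\in\R^n:\ \sum_{i=1}^Nw_i\cosh(u_i^\t z)\,e^{-\norm{u_i}_2^2/2}\leqslant\frac1\delta\Big\}\]
has the following properties.
\begin{itemize}
\item[(a)] $P(\e\in\sigma\K)\geqslant1-\delta$ for every $\sigma$-sub-Gaussian $\e$.
\item[(b)] If $v$ is $s$-sparse and $Xv\in\K$, then $\norm{Lv}_2\leqslant\rho$.
\end{itemize}
\end{prop}

Let $\K_s(\delta,L)$ be such a set for $\rho=\frac32\Gamma_s(\delta,L)$, and let it be $\R^n$ if the modulus is infinite. RSACE is \eqref{eq:rsace} with $\K=\K_{2q}(\delta,L)$, and is set to zero if no vector is feasible. Unless stated otherwise, $L=I$. The set $\K$ does not depend on $y$. Theorems~\ref{thm:opt}--\ref{thm:adapt} hold for any $\lambda\geqslant0$, $d$ and $\hat\beta^0$.

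To state optimality, we distinguish two guarantees. An estimator has \emph{pointwise radius} $\rho$ if, for each $q$-sparse $\beta$, its error is at most $\rho$ with probability at least $1-\delta$. It has \emph{uniform radius} $\rho$ if there is one set of noise values, of probability at least $1-\delta$, on which its error is at most $\rho$ for all $q$-sparse $\beta$. Let $r$ and $r^{\rm u}$ be the infima of the pointwise and uniform radii that one estimator can attain for all $\sigma$-sub-Gaussian noise laws. Both depend on the given design $X$.

\begin{thm}\label{thm:opt}
The following hold for every $X$, $q$, $\delta$ and $L$.
\begin{itemize}
\item[(a)] RSACE has uniform radius $3\sigma\Gamma_{2q}(\delta,L)$.
\item[(b)] The minimax radii satisfy
\[\tfrac13\sigma\Gamma_{2q}(\delta,L)\leqslant r^{\rm u}\leqslant2\sigma\Gamma_{2q}(\delta,L),\qquad\tfrac16\sigma\Gamma_q(\delta,L)\leqslant r\leqslant r^{\rm u}.\]
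\item[(c)] Let $\e\sim N(0,\sigma^2I)$. If an estimator has uniform radius $\rho$ on a closed symmetric convex set of noise values, then $\rho\geqslant c\,\sigma\Gamma_{2q}(\delta,L)$.
\end{itemize}
\end{thm}

The standard worst-case bounds for the Lasso, the Dantzig selector, Slope, best subset selection and the estimators of \citet{jn11} are proved on sets of the kind in (c), such as $\{\norm{X^\t\e}_\infty\leqslant\lambda/2\}$. So on every design, the radius in (a) is at most a constant times the best of these bounds.

We now bound the modulus by eigenvalues. For positive integers $k,m$, let
\[H_k(m,L)=\sup\sum_{i=1}^k\norm{Lv_i}_2^2 ,\]
where $v_1,\dots,v_k$ range over vectors that are supported on a common set of size at most $m$ and satisfy $(v_i^\t Cv_l)_{i,l}\preceq I_k$. Put $\kappa_k=k/H_k(2kq,I)$. Let $\Lambda_1\leqslant\Lambda_2\leqslant\cdots$ denote ordered eigenvalues. For $k\leqslant p$, Ky Fan's maximum principle gives
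\[\frac1{\kappa_k}=\max_{|T|=\min(2kq,p)}\ \frac1k\sum_{i=1}^k\frac1{\Lambda_i(C_{TT})},\]
with $1/0=\infty$. For $k=1$ this agrees with \eqref{eq:bss}.

\begin{thm}\label{thm:harm}
For every $X$, $L$, $\delta$, $1\leqslant s\leqslant p$ and $k\geqslant1$,
\begin{equation}\label{eq:gamma}
\Gamma_s(\delta,L)^2\leqslant c_0\,\frac{s\log(ep/s)+k\log(1/\delta)}{n}\cdot\frac{H_k(ks,L)}{k}.
\end{equation}
Hence, with probability at least $1-\delta$, for all $q$-sparse $\beta$, RSACE satisfies
\[\norm{\hat\beta-\beta}_2\leqslant c_1\sigma\inf_{k\geqslant1}\sqrt{\frac{q\log(ep/q)+k\log(1/\delta)}{n\kappa_k}} .\]
In particular, \eqref{eq:main} holds for $\delta=1/p$.
\end{thm}

If \eqref{eq:re} holds for all $|\mathcal O|\leqslant q$, then every $2q$-sparse vector lies in one of its cones, and
\[\max_{k\leqslant q}\kappa_k\ \geqslant\ \kappa_1\ \geqslant\ \kappa\ \geqslant\ \kappa^2 .\]
So Theorem~\ref{thm:harm} contains both the bound of \citet{yy} and \eqref{eq:bss}. If \eqref{eq:re} holds only for the true support, the objective $F$ still gives the usual bound. With Gaussian noise, $\lambda=4\sigma\sqrt{n\log p}$, $\norm\beta_\infty\leqslant\lambda/4$, $\delta=1/(2p)$ and the entries of $\hat\beta^0$ truncated at $\pm\lambda/8$, RSACE also satisfies
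\begin{equation}\label{eq:keep}
P\Big(\norm{\hat\beta-\beta}_2\leqslant\frac{15\sigma}{\kappa}\sqrt{\frac{q\log p}{n}}\Big)\geqslant1-\frac1p .
\end{equation}

At $k=q$, the bound \eqref{eq:main} reads
\[\norm{\hat\beta-\beta}_2^2\leqslant c^2\,\frac{\sigma^2\log p}{n}\max_{|T|=\min(2q^2,p)}\ \sum_{i=1}^q\frac1{\Lambda_i(C_{TT})}.\]
Each small eigenvalue is now charged once. Least squares on a \emph{known} support has worst-case Gaussian risk given by the same expression, with $|T|=q$ and without $c^2\log p$.

For instance, let the rows of $X$ be independent $N(0,\Sigma)$. Suppose that $\Sigma$ has $\ell$ eigenvalues of order $\eta^2$ and that the others are bounded below by a constant. The first simulation of \citet{yy} has a covariance of this kind, with $\ell=12$ and $\eta^2=0.01$. If $n$ exceeds a large multiple of $q^2\log p$, then with high probability $C_{TT}\succeq\Sigma_{TT}/2$ for all $|T|\leqslant2q^2$, by \citet[Corollary 5.35]{v12} and a union bound. By eigenvalue interlacing, the squared error bounds in units of $\sigma^2\log p/n$ are then of order
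\[\frac q{\eta^4}\ \text{ for SACE},\qquad\frac q{\eta^2}\ \text{ for best subset selection},\qquad q+\frac\ell{\eta^2}\ \text{ for RSACE}.\]

\subsection{GRSACE}
The generalized estimator, GRSACE, does not use $q$ and controls every coordinate. Let
\[\K^*=\bigcap_{m=1}^p\ \bigcap_{L\in\{I,e_1^\t,\dots,e_p^\t\}}\K_{2m}(p^{-4},L).\]
GRSACE, denoted $\tilde\beta$, minimizes $F$ among the sparsest vectors $b$ with $y-Xb\in\sigma\K^*$. It is zero if there is no such vector. Define the variance inflation factor of order $m$ by
\[\nu_j(m)=\sup\{v_j^2:\ \norm v_0\leqslant m,\ v^\t Cv\leqslant1\}.\]
It is the largest value of $1/(1-R^2)$ when $X_j$ is regressed on at most $m-1$ other predictors. Let $S$ be the support of $\beta$, and put $\tau_j=6\sigma\Gamma_{2q}(1/p,e_j^\t)$.

\begin{thm}\label{thm:adapt}
For every design,
\begin{equation}\label{eq:tau}
\tau_j^2\leqslant c_2\,\frac{\sigma^2\log p}{n}\,\min_{k\leqslant q}\frac qk\,\nu_j(2kq).
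\end{equation}
With probability at least $1-1/p$, the following hold for all $q$ and all $q$-sparse $\beta$.
\begin{itemize}
\item[(a)] $\norm{\tilde\beta-\beta}_2\leqslant6\sigma\Gamma_{2q}(1/p,I)$, and $|\tilde\beta_j-\beta_j|\leqslant\tau_j$ for every $j$.
\item[(b)] If $|\beta_j|>\tau_j$ for all $j\in S$, then ${\rm sign}(\tilde\beta)={\rm sign}(\beta)$.
\item[(c)] Let $\bar\beta_j={\rm sign}(\tilde\beta_j)(|\tilde\beta_j|-\tau_j)_+$. Then $\bar\beta$ has no false positives, and
\[\norm{\bar\beta-\beta}_2^2\leqslant\sum_{j\in S}\min\Big\{\beta_j^2,\ 4c_2\,\frac{\sigma^2\nu_j(2q^2)\log p}{n}\Big\}.\]
\end{itemize}
\end{thm}

By (a), GRSACE attains \eqref{eq:main} without knowing $q$. Under (b), refitting the Liu estimator on the selected set gives the oracle estimator in Theorem 3 of \citet{yy}. The thresholds in (c) do use $q$. That part extends the oracle inequality of \citet{ct} from restricted isometries to all designs. It involves only the inflation factors of the active predictors, so inactive predictors may be exactly collinear with one another.

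\section{Examples}\label{sec:ex}
Both examples use Gaussian noise and the same family of designs. Let $q$ be large, $n=p=q^3$, $\eta=q^{-1/2}$, $J\subset\{3,\dots,p\}$ and $0\leqslant a\leqslant1/2$. Set
\[\frac{X_1}{\sqrt n}=e_1,\qquad\frac{X_2}{\sqrt n}=\sqrt{1-\eta^2}\,e_1+\eta e_2,\qquad\frac{X_j}{\sqrt n}=\sqrt{1-a^2}\,e_j+ae_2\quad(j\in J),\]
and $X_j=\sqrt n\,e_j$ for all other $j$. The first two predictors are nearly collinear, so $\kappa_1\leqslant1/q$. We show in the supplement that
\begin{equation}\label{eq:H}
H_k(m,I)\leqslant2k+q\big(3+4a^2\min(m,|J|)\big).
\end{equation}

\textbf{Example 1.} Take $a=q^{-1/2}$, and either $J=\emptyset$ or $J=\{3,\dots,q\}$. Then \eqref{eq:H} gives $\kappa_q\geqslant1/9$. So RSACE has error of order at most $\sigma\sqrt{q\log p/n}$, as on an orthogonal design. The actual errors of SACE and of best subset selection are larger by a power of $q$.

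\begin{prop}\label{prop:sep}
In Example 1, let $\beta=\sigma q(e_2-e_1)+\sigma n^{-1/2}\sum_{j\in J}e_j$. The following hold with probability tending to one as $q\to\infty$.
\begin{itemize}
\item[(a)] For $J=\emptyset$, SACE with $\lambda=4\sigma\sqrt{n\log p}$, $d\in[0,1]$ and $\norm{\hat\beta^0}_\infty\leqslant\lambda/8$ has $l_2$ error at least $\sigma q\sqrt{\log p/n}$.
\item[(b)] For $J=\{3,\dots,q\}$, least squares over $q$-sparse vectors has $l_2$ error at least $\sigma q/(2\sqrt n)$.
\end{itemize}
\end{prop}

\textbf{Example 2.} Take $a=1/2$ and $J=\{3,\dots,p\}$. Estimating $\beta_2$ now requires estimating the sum of the entries of a sparse vector. We use the known lower bound construction for that problem \citep{cl,cct}.

\begin{prop}\label{prop:sharp}
In Example 2, for large $q$ and any estimator $\check\beta$, there is a $q$-sparse $\beta$ with
\[P\Big(|\check\beta_2-\beta_2|^2\geqslant\frac{\sigma^2q^3\log p}{64n}\Big)\geqslant\frac14 .\]
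\end{prop}

Here \eqref{eq:H} gives $H_k(m,I)\leqslant6qm$ for $k\leqslant q$, so
\[\frac{\sigma^2q\log p}{n}\cdot\frac{H_k(m,I)}k\leqslant\frac{6\sigma^2q^3\log p}{n}\cdot\frac m{kq}.\]
With $m=2kq$, this shows that \eqref{eq:main} is attained up to a constant for every $k\leqslant q$. It also shows that no estimator satisfies \eqref{eq:main} if the order $2kq$ is replaced by any $m=o(kq)$. The same applies to the coordinatewise bound \eqref{eq:tau}, since $\nu_2(m)\leqslant H_1(m,I)$. Finally, \eqref{eq:H} gives ${\rm tr}(C_{TT}^{-1})=O(q^2)$ for $|T|\leqslant2q$, which rules out the trace bound mentioned in the introduction.

\section{Discussions}
We have replaced the smallest restricted eigenvalue in the $l_2$ bound for SACE by a harmonic mean of eigenvalues, at the sharp order. We have also determined the uniform minimax radius of every design up to a factor of six.

There are two limitations. First, unlike SACE, our estimators involve a search over supports, and we give no efficient construction of $\K$. This cost seems hard to avoid in general. The radius in Theorem~\ref{thm:opt} is finite whenever every $2q$ columns are independent, so as $\sigma\to0$ an estimator attaining it performs exact sparse recovery for every such matrix.

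Second, the exact match in Theorem~\ref{thm:opt} concerns uniform guarantees. For pointwise guarantees the lower bound has order $q$ and the upper bound has order $2q$. For pointwise guarantees under exactly Gaussian noise we prove sharpness on Example 2, and we do not claim it for every design.

\appendix
\section*{Supplementary Material: Proofs}
Multiplying $V$ by an independent random sign changes neither \eqref{eq:hidden} nor $\norm{LV}_2$. We may therefore take hidden vectors to be symmetric, and then $\cosh$ can be replaced by $\exp$ in \eqref{eq:hidden}.

\begin{proof}[Proof of Proposition~\ref{prop:dual}]
No $s$-sparse $v$ has $Xv=0$ and $Lv\neq0$, since all its multiples would be hidden and the modulus would be infinite. Hence $Lv=L_TX_T^+Xv$ whenever $v$ is supported on a set $T$ with $|T|\leqslant s$. Here $X_T^+$ is the pseudoinverse. It follows that
\[Z:=\{Xv:\ \norm v_0\leqslant s,\ \norm{Lv}_2\geqslant\rho\}=\bigcup_{|T|\leqslant s}\{z\in{\rm span}(X_T):\ \norm{L_TX_T^+z}_2\geqslant\rho\}\]
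is closed and nonempty. Every probability measure on $Z$ is the law of $XV$ for an $s$-sparse $V$ with $\norm{LV}_2\geqslant\rho$: map $z$ to $X_T^+z$ for the first suitable $T$.

Put $f_u(z)=\cosh(u^\t z)e^{-\norm u_2^2/2}$. Let $\mathcal P_u$ be the set of probability measures $\pi$ on $Z$ with $\int f_u\,d\pi\leqslant1/\delta$. Since $f_u$ is continuous and nonnegative, $\mathcal P_u$ is weakly closed. The intersection of the $\mathcal P_u$ over the $n$ coordinate vectors is tight, hence compact. The intersection over all $u$ is empty, because $\rho>\Gamma_s(\delta,L)$. So there are finitely many $u_1,\dots,u_N$ with $\bigcap_i\mathcal P_{u_i}=\emptyset$.

Thus the convex hull of $\{(f_{u_i}(z))_{i\leqslant N}:z\in Z\}$ is disjoint from $(-\infty,1/\delta]^N$. A separating hyperplane has a nonnegative normal $w$, which we scale to have sum one. Then
\[\mathcal E(z):=\sum_iw_if_{u_i}(z)\geqslant1/\delta\quad\text{for all }z\in Z .\]
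The function $\mathcal E$ is continuous, even and convex, and $\mathcal E(0)\leqslant1$.

Sub-Gaussianity gives $E\,\mathcal E(\e/\sigma)\leqslant1$, so (a) follows from Markov's inequality. For (b), let $v$ be $s$-sparse with $\norm{Lv}_2>\rho$, and put $t=\rho/\norm{Lv}_2<1$. Then $tXv\in Z$, so
\[1/\delta\leqslant\mathcal E(tXv)\leqslant t\,\mathcal E(Xv)+1-t .\]
This forces $\mathcal E(Xv)>1/\delta$, that is, $Xv\notin\K$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:opt}]
\emph{Upper bounds.} We may assume $\Gamma_{2q}(\delta,L)<\infty$. Take $\K$ from Proposition~\ref{prop:dual} with $s=2q$, and suppose $\e\in\sigma\K$. Then $\beta$ is feasible in \eqref{eq:rsace}, whichever $q$-sparse vector it is. For any feasible $b$, symmetry and convexity give
\[X\,\frac{b-\beta}{2\sigma}=\frac12\cdot\frac\e\sigma-\frac12\cdot\frac{y-Xb}\sigma\in\K .\]
Hence $\norm{L(b-\beta)}_2\leqslant2\sigma\rho$. The choice $\rho=\frac32\Gamma_{2q}$ proves (a), and $\rho\downarrow\Gamma_{2q}$ gives $r\leqslant r^{\rm u}\leqslant2\sigma\Gamma_{2q}$.

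\emph{A noise law.} Let $\rho<\Gamma_s(\delta,L)$, and take a symmetric $(s,\delta)$-hidden $V$ with $\norm{LV}_2\geqslant\rho$. Let $B$ be an independent Bernoulli variable with mean $5\delta/2$. Put
\[z=\sigma XV/3,\qquad\e^\circ=Bz .\]
We claim that $\e^\circ$ is $\sigma$-sub-Gaussian. With $\psi=\cosh-1$,
\[E\exp(u^\t\e^\circ/\sigma)=1+\tfrac52\delta\,E\psi(u^\t XV/3).\]
If $0<\norm u_2\leqslant3$, use $\psi(tx)\leqslant t^2\psi(x)$ with $t=\norm u_2/3$, and apply \eqref{eq:hidden} to $u/\norm u_2$. The right side is then at most $1+\frac{5\sqrt e}{18}\norm u_2^2\leqslant1+\norm u_2^2/2$. If $\norm u_2>3$, it is at most $1+\frac52e^{\norm u_2^2/18}$. Both bounds are at most $e^{\norm u_2^2/2}$, which proves the claim.

\emph{Pointwise lower bound.} Take $s=q$. Suppose that an estimator $\check\beta(\cdot)$ has pointwise radius $\rho'<\sigma\rho/6$ for all $\sigma$-sub-Gaussian noise laws, and let $A=\{\norm{L\check\beta(z)}_2>\rho'\}$. The guarantee for $\beta=0$ and noise $\e^\circ$ gives $\frac52\delta P(A)\leqslant\delta$, so $P(A)\leqslant2/5$. On the other hand, for each value of $V$, the vector $z$ is the observation from $\beta=\sigma V/3$ with zero noise. Since $\norm{L\beta}_2>2\rho'$, the guarantee gives $P(A)\geqslant1-\delta\geqslant3/4$. This is a contradiction.

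\emph{Uniform lower bound.} Take $s=2q$. Suppose that the error is at most $\rho'<\sigma\rho/3$ for all $q$-sparse vectors and all noise values in a Borel set $G$. Write $2\sigma V/3=\beta'-\beta$ with $\beta,\beta'$ both $q$-sparse. Then
\[X\beta+z=X\beta'-z,\qquad\norm{L(\beta'-\beta)}_2>2\rho',\]
so $z$ and $-z$ cannot both lie in $G$. By symmetry, $P(\e^\circ\notin G)\geqslant\frac54\delta>\delta$. This proves (b).

\emph{Part (c).} We use Talagrand's comparison inequality \citep[Theorems 8.5.5 and 8.6.1]{v18}. It states that if $\xi$ is $1$-sub-Gaussian, $g\sim N(0,I)$, and $U\subset\R^n$ is bounded and contains $0$, then with probability at least $1-2e^{-t^2}$,
\[\sup_{u\in U}u^\t\xi\leqslant c_3\Big(E\sup_{u\in U}u^\t g+t\sup_{u\in U}\norm u_2\Big).\]
Let $\sigma\mathcal A$ be the given set of noise values, and let $U$ be the polar of $\mathcal A$. Then $\mathcal A=\{z:\sup_{u\in U}|u^\t z|\leqslant1\}$. Each $u\in U$ has $P(|u^\t g|>1)\leqslant\delta$, so $\norm u_2\leqslant c_4/\sqrt{\log(2/\delta)}$. The median of $\sup_Uu^\t g$ is at most one, so by Gaussian concentration its mean is at most $c_5$.

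Taking $t^2=\log(2/\delta)$ gives $P(\xi\in c_6\mathcal A)\geqslant1-\delta$ for every $1$-sub-Gaussian $\xi$. The estimator therefore has uniform radius $\rho$ for all $(\sigma/c_6)$-sub-Gaussian noise laws. Now apply (b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:harm}]
Put $h=s\log(ep/s)$ and $\alpha=\log(1/\delta)>1$. Let $V$ be symmetric and $(s,\delta)$-hidden with $\norm{LV}_2\geqslant\rho$, and put $\theta=XV$. We show that $k$ independent copies of $V$, after truncation and scaling, are admissible in the definition of $H_k(ks,L)$ with positive probability.

\emph{Step 1: truncation.} The vector $\theta$ lies in one of $\binom ps$ subspaces of dimension at most $s$. Take a $1/2$-net of the unit sphere of each, with at most $5^s$ points. Their union $\mathcal N$ has at most $e^{3h}$ points, and $\norm\theta_2\leqslant2\max_{u\in\mathcal N}u^\t\theta$. By \eqref{eq:hidden}, $P(u^\t\theta>x)\leqslant e^{\alpha-x^2/2}$ for every unit vector $u$ and $x>0$. So with $R^2=8(3h+2\alpha)$,
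\[P(\norm\theta_2>R)\leqslant e^{-\alpha}\leqslant1/4 .\]
Replace the law of $V$ by its conditional law given $\norm\theta_2\leqslant R$. We then have
\begin{equation}\label{eq:trunc}
\norm{LV}_2\geqslant\rho,\qquad\norm\theta_2\leqslant R,\qquad Ee^{u^\t\theta}\leqslant e^{2\alpha+\norm u_2^2/2}\quad\text{for all }u .
\end{equation}

\emph{Step 2: an operator norm bound.} Let $V_1,\dots,V_k$ be independent copies, and let $\Theta$ be the matrix with columns $\theta_i=XV_i$. We follow the decoupling argument for matrices with independent columns \citep[Section 5.5]{v12}. For a unit vector $b\in\R^k$ and $A\subset\{1,\dots,k\}$, let $b_A$ be $b$ with the entries outside $A$ set to zero. Then
\begin{equation}\label{eq:dec}
\norm{\Theta b}_2^2=\sum_ib_i^2\norm{\theta_i}_2^2+\frac4{2^k}\sum_A(\Theta b_A)^\t(\Theta b_{A^c}).
\end{equation}
The vectors $\Theta b_A$ and $\Theta b_{A^c}$ are independent. By \eqref{eq:trunc}, $E\exp(u^\t\Theta b_{A^c})\leqslant\exp(2\alpha k+\norm u_2^2/2)$. Conditioning on $\Theta b_A$ and taking $x^2=10\alpha k$, we get
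\[P\big((\Theta b_A)^\t(\Theta b_{A^c})>x\norm{\Theta b_A}_2\big)\leqslant e^{2\alpha k-x^2/2}=e^{-3\alpha k}.\]
Let $b$ range over a $1/2$-net of the sphere with at most $5^k$ points, and let $A$ range over all subsets. Since $10^ke^{-3\alpha k}<1$, there is a realization in which none of these events occurs. Fix it.

By \eqref{eq:dec}, $\norm{\Theta b}_2^2\leqslant R^2+4x\norm\Theta_{\rm op}$ on the net. The operator norm is at most twice the maximum over the net, so $\norm\Theta_{\rm op}^2\leqslant4R^2+16x\norm\Theta_{\rm op}$. Therefore
\[\norm\Theta_{\rm op}\leqslant M:=2R+16x,\qquad M^2\leqslant c_0(h+\alpha k).\]

\emph{Step 3: conclusion.} The vectors $v_i=\sqrt n\,V_i/M$ are supported on a common set of size at most $ks$, and $(v_i^\t Cv_l)_{i,l}=\Theta^\t\Theta/M^2\preceq I_k$. Hence
\[\frac{nk\rho^2}{M^2}\leqslant\sum_{i=1}^k\norm{Lv_i}_2^2\leqslant H_k(ks,L),\]
which proves \eqref{eq:gamma}. The error bound follows from Theorem~\ref{thm:opt}(a) with $s=2q$. For $\delta=1/p$ and $k\leqslant q$, we have $q\log(ep/q)+k\log p\leqslant3q\log p$, which gives \eqref{eq:main}.
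\end{proof}

\begin{proof}[Proof of \eqref{eq:keep}]
The Gaussian tail bound gives $P(\norm{X^\t\e}_\infty>\lambda/2)\leqslant1/(2p)$. So with probability at least $1-1/p$, we have $\norm{X^\t\e}_\infty\leqslant\lambda/2$ and $\beta$ is feasible. Put $\Delta=\hat\beta-\beta$. The inequality $F(\hat\beta)\leqslant F(\beta)$ yields
\begin{align*}
\tfrac12\norm{X\Delta}_2^2&\leqslant(X^\t\e-\beta+d\hat\beta^0)^\t\Delta+\lambda\norm{\Delta_S}_1-\lambda\norm{\Delta_{S^c}}_1\\
&\leqslant\tfrac{15}8\lambda\norm{\Delta_S}_1-\tfrac38\lambda\norm{\Delta_{S^c}}_1 .
\end{align*}
Thus $\Delta$ lies in the cone of \eqref{eq:re} for $\mathcal O=S$, and $n\kappa\norm\Delta_2^2\leqslant\frac{15}4\lambda\sqrt q\norm\Delta_2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:adapt}]
Let $v_1,\dots,v_k$ be admissible for $H_k(m,e_j^\t)$. There is a unit vector $b$ such that $v=\sum_ib_iv_i$ satisfies $(e_j^\t v)^2=\sum_i(e_j^\t v_i)^2$. This $v$ is $m$-sparse and has $v^\t Cv\leqslant1$. So $H_k(m,e_j^\t)\leqslant\nu_j(m)$, and \eqref{eq:tau} follows from \eqref{eq:gamma}.

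Next let $V$ be symmetric and $(s,p^{-4})$-hidden. By Jensen's inequality,
\[Ee^{u^\t XV/2}\leqslant\big(Ee^{2u^\t XV}\big)^{1/4}\leqslant p\,e^{\norm u_2^2/2}.\]
So $V/2$ is $(s,1/p)$-hidden, and $\Gamma_s(p^{-4},L)\leqslant2\Gamma_s(1/p,L)$.

The event $\e\in\sigma\K^*$ fails with probability at most $p(p+1)p^{-4}\leqslant1/p$. On this event $\beta$ satisfies the residual constraint, so $\norm{\tilde\beta}_0\leqslant\norm\beta_0\leqslant q$. The proof of Theorem~\ref{thm:opt}(a) now gives, for each $L$ in the definition of $\K^*$,
\[\norm{L(\tilde\beta-\beta)}_2\leqslant3\sigma\Gamma_{2q}(p^{-4},L)\leqslant6\sigma\Gamma_{2q}(1/p,L).\]
This is (a). Under the condition of (b), $\tilde\beta$ has the correct nonzero signs on $S$. It vanishes elsewhere because $\norm{\tilde\beta}_0\leqslant|S|$. For (c), the bound $|\tilde\beta_j-\beta_j|\leqslant\tau_j$ implies that $\bar\beta_j$ lies between $0$ and $\beta_j$, and within $2\tau_j$ of $\beta_j$. Apply \eqref{eq:tau} with $k=q$.
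\end{proof}

\begin{proof}[Proof of \eqref{eq:H}]
Let $v$ be supported on $T$ with $|T|\leqslant m$, and put $z=Xv/\sqrt n$. Then $v_j^2\leqslant\frac43z_j^2$ for $j\geqslant3$, and $v_1^2\leqslant2z_1^2+2v_2^2$. Also $v_2=w^\t z$, where
\[w=\frac1\eta\Big(e_2-\frac a{\sqrt{1-a^2}}\sum_{j\in J\cap T}e_j\Big),\qquad\norm w_2^2\leqslant q\Big(1+\frac43a^2|J\cap T|\Big).\]
Hence $\norm v_2^2\leqslant2\norm z_2^2+3(w^\t z)^2$. Sum this over $k$ vectors supported on $T$ whose images $z$ have Gram matrix at most $I_k$. The sum is at most $2k+3\norm w_2^2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sep}]
Write $\check\beta$ for the estimator in question, and put $\Delta=\check\beta-\beta$.

(a) Work on the event $\norm{X^\t\e}_\infty\leqslant\lambda/2$. If $\norm\Delta_2\geqslant\sigma q$ we are done. Otherwise $\check\beta_2>0>\check\beta_1$. Subtracting the stationarity conditions of \eqref{eq:sace} at these two coordinates gives
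\[(X_2-X_1)^\t(y-X\check\beta)=2\lambda+\check\beta_2-\check\beta_1-d(\hat\beta^0_2-\hat\beta^0_1)\geqslant\tfrac74\lambda .\]
The left side equals $(X_2-X_1)^\t\e-n(1-\sqrt{1-\eta^2})(\Delta_2-\Delta_1)$, which is at most $\lambda+\sqrt2\,n\eta^2\norm\Delta_2$. Hence $\norm\Delta_2\geqslant3\lambda q/(4\sqrt2\,n)\geqslant\sigma q\sqrt{\log p/n}$.

(b) Each random statement below holds with probability tending to one. By \eqref{eq:H} with $k=1$, $\Lambda_{\min}(C)\geqslant1/(9q)$. Since $\norm{X\Delta}_2\leqslant2\norm\e_2\leqslant4\sigma\sqrt n$, we have $\norm\Delta_2\leqslant12\sigma\sqrt q<\sigma q$. So the first two predictors are selected. They span $e_1$ and $e_2$, so $y_1$ and $y_2$ are fitted exactly. The other selected indices are those of the $q-2$ largest $|y_j|$ with $j\geqslant3$, and these observations are also fitted exactly.

At least $q$ of the $p-q$ pure noise coordinates exceed $5\sigma$. So each selected $j\in J$ has $|y_j|\geqslant5\sigma$. For $j\in J$, the variable $y_j$ is Gaussian with mean in $[0,\sigma]$ and variance $\sigma^2$, so $E|y_j|1\{|y_j|\geqslant5\sigma\}<\sigma/100$. Chebyshev's inequality gives $\sum_{j\in J}|\check\beta_j|\leqslant\sigma q/(10\sqrt n)$. The exact fit of $y_2$ now yields
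\[\sqrt n\,\eta\Delta_2=\e_2-\sqrt n\,a\sum_{j\in J}\Delta_j\geqslant\e_2+\frac{\sigma(0.9q-2)}{\sqrt q}\geqslant\frac{\sigma\sqrt q}2 .\]
Thus $\Delta_2\geqslant\sigma q/(2\sqrt n)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
Put $t=\frac\sigma2\sqrt{\log p/n}$ and $D=qt/(2\eta)$. Let $P_0$ be the law of $y$ when $\beta=D(e_2-\sqrt{1-\eta^2}\,e_1)$. Let $P_1$ be its law when $\beta=t\sum_{j\in A}e_j$, with $A$ a uniformly random $q$-subset of $J$. The two mean vectors differ by $\sqrt{3n/4}\;t\sum_{j\in A}e_j$. With $A'$ an independent copy of $A$,
\[1+\chi^2(P_1,P_0)=E\exp\Big(\frac{3nt^2}{4\sigma^2}|A\cap A'|\Big)\leqslant E\,p^{|A\cap A'|/4}\leqslant\Big(1+\frac{q\,p^{1/4}}{p-2}\Big)^q .\]
For the last inequality, expand $\prod_{j\in A'}(1+p^{1/4}1\{j\in A\})$ and use $P(G\subset A)\leqslant(q/(p-2))^{|G|}$. Since $p=q^3$, the right side tends to one. So the total variation distance is at most $1/2$ for large $q$.

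We have $\beta_2=D$ under $P_0$ and $\beta_2=0$ under $P_1$. Under one of them, the error in this coordinate is therefore at least $D/2$ with probability at least $1/4$. Finally, $D^2/4=\sigma^2q^3\log p/(64n)$.
\end{proof}

\end{document}
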